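# Computability by Majority Vote: Zero-Error Committees of 2N − 1 Tame Classifiers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A classifier can be realized on digital hardware only if its parameters are computable numbers. It is known that algorithms may fail to find a zero-error classifier. This article asks whether one with computable parameters exists at all, given that one with real parameters does. We consider two computable probability densities on an $N$-dimensional cube, and computable architectures that are tame, i.e., definable in $\mathbb R_{\mathrm{an,exp}}$ on bounded sets. These include neural networks with the usual activation functions. We prove that if some real parameter has error probability zero, then so does a majority vote of $2N-1$ classifiers of the same architecture with computable parameters. This is an existence theorem, not a training algorithm. The number $2N-1$ is optimal over the class of tame architectures, even for arbitrary rules for combining the labels. Single networks can fail badly. For every $N\ge3$, there are smooth computable densities for which two ReLU neurons achieve zero error, while computable weights require $N$ neurons in the first layer. In dimension three, there are such densities, with touching supports, for which five hidden neurons suffice, while no ReLU network with one hidden layer and computable weights achieves zero error at any width.**

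## I. Introduction

Classifiers increasingly take decisions that affect health, safety and infrastructure. The guarantees that justify their use are usually proved for models with real parameters. A digital machine, however, can access a real number only through a program that approximates it to any requested precision. Whether a guarantee survives this restriction is a basic question for the integrity of such systems.

There are two ways in which it may not. A suitable digital classifier may exist, although no algorithm finds it from a description of the data. Or there may be nothing to find, because every suitable parameter is uncomputable. The first failure can be overcome by side information or a lucky guess. The second cannot.

Boche, Böck, Speidel and Fitzek [1] studied zero-error classification for computable smooth densities. They showed that no algorithm maps such densities to a separating hyperplane, and that the distance between the two supports can be an uncomputable number. They emphasize that the latter kind of result is the stronger one. For the classifiers themselves, they establish only the first kind of failure. The barriers to training neural networks in [2]–[4] are also of the first kind. The distinction is discussed explicitly in [2], which in addition characterizes when an exact label function is computable.

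This article resolves the second question for *tame* architectures, a class that contains support-vector machines, decision trees and the usual neural networks. For computable densities on an $N$-dimensional cube, with zero error meaning error probability zero, we prove the following.

- If a tame architecture contains a zero-error classifier, then some majority vote of $2N-1$ of its members with computable parameters has zero error. The number of parameters plays no role.
- For every $N\ge2$, there are a tame architecture and densities for which $2N-2$ members do not suffice, however their labels are combined.
- The second kind of failure occurs for small, fully connected ReLU networks. Computable weights can force the first layer to grow from $2$ to $N$ neurons. They can also rule out a single hidden layer altogether, although two additional hidden layers always suffice.

Several ingredients have precedents. Our counterexamples start from Specker's effectively closed set without computable points [5]. Arranging exceptional sets so that their overlap is bounded by the dimension is the idea behind the Kolmogorov–Ostrand superposition theorem [6]. Medians of shifted networks remove exceptional regions in [7]. Majority votes of bounded size represent concepts by simpler ones in [8], [9]. None of [6]–[9] concerns computable parameters. Effective aspects of tame geometry, related to our auxiliary Lemma 2, were studied in [10]. To our knowledge, Theorems 1–4 are new.

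Section II formulates the problem, and Sections III and IV collect preliminaries. Section V proves the main theorem, and Section VI its optimality. Sections VII and VIII treat fully connected networks. Section IX concludes.

## II. Problem Formulation and Outline

The data space is $\mathcal D=[-1,1]^N$, $N\ge1$. The two classes have computable, hence continuous, probability densities $f_0,f_1$. We write
$$U_i:=\{x\in\operatorname{int}\mathcal D: f_i(x)>0\},\qquad i\in\{0,1\}.$$
A *box* is a product of nondegenerate compact intervals with rational endpoints, and $t^+:=\max\{t,0\}$.

**Definition 1.** *A classifier is a map $L:\mathcal D\to\{0,1,\bot\}$, where $\bot$ means that no decision is made. It has* zero error *if $L(x)=i$ for almost every $x\in U_i$ and both $i$.*

A set or function is *tame* if it is first-order definable, with real parameters, in $\mathbb R_{\mathrm{an,exp}}$. This is the real ordered field expanded by the exponential function and by the restrictions of analytic functions to compact cubes.

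**Definition 2.** *A* tame architecture *consists of*

- *a parameter set $\Theta$, which is $\mathbb R^p$ or a box in $\mathbb R^p$;*
- *computable functions $g_1,\dots,g_k:\Theta\times\mathcal D\to\mathbb R$ that are tame on $P\times\mathcal D$ for every box $P\subseteq\Theta$;*
- *a table $\Lambda:\{-1,0,1\}^k\to\{0,1,\bot\}$.*

*Its members are the classifiers*
$$L_\theta(x):=\Lambda\big(\operatorname{sgn}g_1(\theta,x),\dots,\operatorname{sgn}g_k(\theta,x)\big).$$

For a neural network, there is a single *score* $g$, and the label is $1$, $0$ or $\bot$ according as the score is positive, negative or zero. Every fixed network built from affine maps, products, ReLU, sigmoid, tanh, GELU, sine, max-pooling and softmax is a tame architecture. Weights may be shared, and the word "weights" includes biases. Decision trees of fixed shape are covered as well, as are polynomial and Gaussian kernel machines with a fixed number of support vectors.

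**Definition 3.** *A* committee *of size $m$ is a classifier $F(L_{\theta_1},\dots,L_{\theta_m})$ with an arbitrary rule $F:\{0,1,\bot\}^m\to\{0,1,\bot\}$. It is* computable *if all coordinates of all $\theta_j$ are computable numbers. The* majority vote *returns the label given by more than half of the members, and $\bot$ if there is none.*

If a continuous score has strictly the correct sign on both closed supports, its parameters can simply be rounded. In general, however, the decision boundary of a zero-error classifier may touch the supports, even when these are far apart. Every rounding may then create errors.

We therefore accept that each rounded classifier errs, and control where it does. We first place a piece of the set of zero-error parameters inside a computable manifold of least possible dimension. We then round several of these parameters within that manifold, in such a way that the error regions of any $N$ of them have null intersection.

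## III. Preliminaries: Tame Geometry

An expansion of the real ordered field is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. "Definable" allows real parameters, whereas "0-definable" allows none. We use the following standard facts [11, Chs. 3, 4, 6, 7].

**(G1) Cells.** Given finitely many definable subsets of $\mathbb R^a\times\mathbb R^b$, there is a finite partition into $C^1$ cells such that each given set is a union of cells. The projections of the cells partition $\mathbb R^a$ into *base cells*. Up to the order of coordinates, a $d$-dimensional cell is the graph of a definable $C^1$ map on an open subset of $\mathbb R^d$. If its base cell is open, the first $a$ coordinates are among the $d$ free ones. For $b=1$, the cells over a base cell are the graphs of continuous functions $\eta_1<\dots<\eta_l$ and the bands that they delimit. Every definable map is $C^1$ on the cells of some such partition.

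**(G2) Dimension.** For nonempty definable $X$, we have $\dim(\overline X\setminus X)<\dim X$. Definable maps do not increase dimension. In a definable family, the set of points whose fiber has dimension $e$ is definable. If that set has dimension $d$, the part of the family above it has dimension $d+e$. A definable subset of $\mathbb R^n$ has empty interior exactly if its dimension is less than $n$, and it is then a null set.

**(G3) Choice.** Every definable family of nonempty sets has a definable selection.

For 0-definable data, the cells in (G1) and the selection in (G3) can be taken 0-definable. A point $c\in\mathbb R^q$ is *generic* if it lies in no 0-definable set of dimension less than $q$. Every 0-definable set that contains a generic point is a neighborhood of it, and every 0-definable map on that set is $C^1$ near it.

The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal, and every tame function on a half-line $(a,\infty)$ is eventually bounded by a finite iterate of $\exp$ [12]. This has the following consequence.

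**(G4) Rates.** If $\omega:(0,t_0)\to[0,\infty)$ is tame and tends to $0$ at $0$, there is a computable sequence of rationals $\delta_n\in(0,t_0)$ with $\omega(\delta_n)\le2^{-n}$.

Indeed, apply the growth bound to $s\mapsto1/\sup\{\delta<t_0:\omega\le1/s\text{ on }(0,\delta)\}$, and adjust finitely many terms.

## IV. Preliminaries: Computability Theory

We use the standard notions of computable real numbers and functions [13]. A subset of $\mathbb R^n$ is *effectively open* if it is the union of a computably enumerable family of rational open balls. Its complement is then *effectively closed*. The sets $U_0,U_1$ are effectively open. A compact set is *computable* if it is empty or has a computable distance function. We need four standard facts.

**(C1)** Finite intersections and coordinate projections of compact effectively closed sets are effectively closed. The point of an effectively closed singleton is computable. If $S$ is compact and effectively closed and $G$ is effectively open, then $\{x:(s,x)\in G\text{ for all }s\in S\}$ is effectively open.

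**(C2)** In a nonempty computable compact set, one can compute arbitrarily fine finite nets of computable points of the set. Conversely, a compact set is computable if finite sets within Hausdorff distance $2^{-n}$ of it can be computed from $n$. A continuous map on a box is computable if its graph is.

**(C3)** The computable numbers form a real closed field [14]. In particular, the real roots of a nonzero polynomial with computable coefficients are computable.

**(C4)** There is a nonempty effectively closed set $S_*\subseteq[0,1/20]$ without computable points [5]. We fix such a set.

The first lemma lets us specify examples through $U_0$ and $U_1$ alone. We call a density *smooth computable* if it is $C^\infty$ and it and all its derivatives are computable.

**Lemma 1.** *Every nonempty effectively open $U\subseteq\operatorname{int}\mathcal D$ is the positivity set of a smooth computable density.*

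*Proof.* Enumerate rational balls with union $U$. Let $\beta_n\ge0$ be the standard bump function that is positive exactly on the $n$th ball. Compute a rational upper bound $M_n$ on its $C^n$ norm. The series $\sum_n2^{-n}\beta_n/M_n$ converges effectively in every $C^K$ norm. Divide it by its integral. ∎

Call a compact set *basic* if it is both tame and computable. Let $\mathfrak M$ be the real ordered field expanded by a predicate for every basic set. Its definable sets are tame, so $\mathfrak M$ is o-minimal. **From now on, "definable" and "0-definable" refer to $\mathfrak M$.** Computable points are 0-definable, and so are tame computable functions on boxes. We need a converse.

**Lemma 2.** *The closure of every bounded 0-definable set is basic. In particular, 0-definable points and continuous 0-definable maps on boxes are computable.*

*Proof.* By (C2), basic sets are closed under finite unions, products, and images under tame computable maps. We omit the trivial cases in which a set below is empty.

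*Step 1: zero sets.* Let $A$ be basic, and let $h$ be tame and computable on a box containing $A$. We show that $Z=\{x\in A:h(x)=0\}$ is basic. The tame function
$$\omega(t)=\max\{\operatorname{dist}(x,Z):x\in A,\ |h(x)|\le t\}$$
tends to $0$ by compactness. Take $\delta_n$ from (G4). Compute a net of $A$ so fine that every point of $Z$ is within $2^{-n}$ of a net point with $|h|\le\delta_n/2$. By approximate evaluation, select a subset of the net that contains all its points with $|h|\le\delta_n/2$ and none with $|h|>\delta_n$. This subset is within Hausdorff distance $2^{-n}$ of $Z$.

Taking $h$ to be a distance function shows that intersections of basic sets are basic.

*Step 2: closures.* Let $A,B$ be basic. We show that $Z=\overline{A\setminus B}$ is basic. Put $A_t=\{x\in A:\operatorname{dist}(x,B)\ge t\}$. For small $t>0$, the function $\omega(t)=\max_{x\in Z}\operatorname{dist}(x,A_t)$ is defined and tame, and it tends to $0$ by compactness. Take $\delta_n$ from (G4) and a net of $A$ of mesh $\min\{2^{-n},\delta_n/2\}$. Select all net points at distance at least $\delta_n/2$ from $B$, and none at distance less than $\delta_n/4$. The selected points lie in $Z$ and are $2^{1-n}$-dense in it.

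Let $\mathcal B$ be the class of finite unions of differences of basic sets. By the above, $\mathcal B$ is closed under finite unions, intersections, differences and products, and its members have basic closures.

*Step 3: projections.* Let $\pi$ drop the last coordinate, and let $A,B$ be basic. We prove $\pi(A\setminus B)\in\mathcal B$ by induction on the dimension of $Y=\pi(A)$. For $y\in Y$, put
$$h(y)=\max\{\operatorname{dist}((y,z),B):(y,z)\in A\}.$$
Then $\pi(A\setminus B)=\{h>0\}$. Let $h_*\le h$ be the lower semicontinuous envelope of $h$ on $Y$, and let $M>\sup h$ be rational. The set
$$C=\{(y,t):y\in Y,\ 0\le t\le h(y)\}$$
is basic, because it is the image of $A\times[0,1]$ under $(y,z,s)\mapsto(y,s\operatorname{dist}((y,z),B))$. By Step 2, so is
$$C'=\overline{(Y\times[0,M])\setminus C}=\{(y,t):y\in Y,\ h_*(y)\le t\le M\}.$$

The set $\{h_*<h\}$ is a projection of
$$\{(y,s,t):(y,s)\in C',\ (y,t)\in C,\ s<t\}\in\mathcal B.$$
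Projection commutes with closure for bounded sets, so $E=\overline{\{h_*<h\}}$ is basic.

Partition $Y$ into cells on which $h$ is continuous. A point with $h_*<h$ is a discontinuity of $h$, so it lies in $\overline\Gamma\setminus\Gamma$ for one of these cells $\Gamma$. Hence $\dim E<\dim Y$, and $E=\emptyset$ if $\dim Y=0$. Now
$$\pi(A\setminus B)\setminus E=Y\setminus\big(E\cup\{y:(y,0)\in C'\}\big)\in\mathcal B.$$
The remaining part is $\pi\big((A\cap\pi^{-1}E)\setminus B\big)$, which belongs to $\mathcal B$ by induction.

*Step 4: formulas.* Apply $\tau(t)=t/(1+|t|)$ coordinatewise, and consider the sets $X$ with $\tau(X)\in\mathcal B$. They include the basic sets. By Step 1, they include the sets described by polynomial equations and inequalities over $\mathbb Q$. They are closed under Boolean operations, products, permutations of coordinates and projections. Hence they include all 0-definable sets.

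If such an $X\subseteq\mathbb R^n$ is bounded, then $\overline{\tau(X)}$ is a basic subset of $(-1,1)^n$. Its image $\overline X$ under $\tau^{-1}$ is therefore basic. The remaining assertions follow from (C2). ∎

## V. A Computable Committee of Size 2N − 1 Always Suffices

This section contains the main result. Any number of computable members can be chosen so that almost no data point is misclassified by $N$ of them.

**Theorem 1.** *Let $f_0,f_1$ be computable densities on $[-1,1]^N$, and suppose that a tame architecture has a zero-error member. For every $m\ge1$, there are computable $\theta_1,\dots,\theta_m\in\Theta$ such that*
$$\#\{j:L_{\theta_j}(x)\ne i\}\le N-1$$
*for almost every $x\in U_i$ and both $i$. In particular, for $m=2N-1$, their majority vote has zero error.*

The proof needs three lemmas. A *portion* of a set is a nonempty relatively open subset. Call $T\subseteq\mathbb R^r$ *thick* if it is nonempty and locally compact, and no portion of it lies in a definable set of dimension less than $r$. Portions of thick sets are thick. By (G2), every definable set of dimension less than $r$ meets $T$ in a set that is nowhere dense in $T$. A thick set may well be a Cantor set.

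**Lemma 3.** *If $T_1,\dots,T_n\subseteq\mathbb R^r$ are thick, then $T_1\times\dots\times T_n$ is not contained in any definable set $Z$ of dimension less than $nr$.*

*Proof.* For $n=1$, this holds by definition. For $n>1$, the points of $\mathbb R^r$ over which the fiber of $Z$ has dimension $(n-1)r$ form a definable set of dimension less than $r$. Choose $t_1\in T_1$ outside that set, and apply induction to the fiber over $t_1$. ∎

The next lemma provides a computable manifold in which an effectively closed set is locally thick, even if the set has no computable point.

**Lemma 4.** *Let $S\subseteq\mathbb R^d$ be nonempty, compact and effectively closed. Then $S$ has a computable point, or there are $r\ge1$, a box $B\subseteq\mathbb R^r$, a continuous 0-definable map $\varphi:B\to\mathbb R^d$ and a thick set $T\subseteq\operatorname{int}B$ with $\varphi(T)\subseteq S$.*

*Proof.* Let $r$ be the least dimension of a definable set that contains a portion of $S$. If $r=0$, then $S$ has an isolated point, which is computable by (C1). If $r=d\ge1$, then $S$ is thick and we take the identity map. Assume $0<r<d$.

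Among the $r$-dimensional definable sets containing a portion of $S$, choose one, $W$, that is definable from a tuple $c\in\mathbb R^q$ with $q$ as small as possible. Then $c$ is generic. Otherwise, by (G1), one of its coordinates would be a 0-definable function of the others.

Write $W$ as the fiber over $c$ of a 0-definable set, and decompose that set into cells. The base cell containing $c$ is open. The closures of the finitely many cell fibers over $c$ cover a portion of $S$, so one of these closures contains a portion. By (G2) and the minimality of $r$, that fiber has dimension $r$ and itself contains a portion of $S$.

After reordering coordinates, we thus have a 0-definable $C^1$ map $\Phi$ from an open subset of $\mathbb R^q\times\mathbb R^r$ to $\mathbb R^{d-r}$ such that the graph of $\Phi(c,\cdot)$ contains a portion of $S$. Choose a box $C$ with $c$ in its interior, and a box $B\times B'\subseteq\mathbb R^r\times\mathbb R^{d-r}$ with a point of this portion in its interior. We can arrange that $\Phi$ is defined on $C\times B$ and
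$$\Phi(c,B)\subseteq\operatorname{int}B',\qquad S\cap(B\times B')\subseteq\operatorname{graph}\Phi(c,\cdot).\tag{1}$$

Put
$$T=\{u\in\operatorname{int}B:(u,\Phi(c,u))\in S\}.$$
This set is nonempty and locally compact. By (1), the graph over any portion of $T$ is a portion of $S$. The minimality of $r$ therefore makes $T$ thick. If $q=0$, the map $\varphi(u)=(u,\Phi(u))$ proves the lemma.

Suppose that $q\ge1$. Let $J(c',u)$ be the derivative of $\Phi$ in its first $q$ variables. We derive a contradiction in each of two cases.

*Case 1: some unit vector $w$ satisfies $J(c,u)w=0$ for all $u\in T$.* The definable set $E=\{u\in\operatorname{int}B:J(c,u)w=0\}$ contains $T$. Since $\dim(E\setminus\operatorname{int}E)<r$, there is a box $B_1\subseteq E$ whose interior meets $T$.

Consider the points $c'\in\operatorname{int}C$ for which some unit vector $w'$ satisfies $J(c',u)w'=0$ for all $u\in B_1$. They form a 0-definable set containing the generic point $c$. By (G3), such vectors $w'$ can be chosen to form a $C^1$ vector field near $c$. Along its integral curve through $c$, the function $\Phi(c',\cdot)|_{B_1}$ does not change.

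The curve is not constant, so it passes through a point $c'$ with a rational coordinate. The graph of $\Phi(c',\cdot)|_{B_1}$ contains a portion of $S$ and is definable from $q-1$ parameters. This contradicts the choice of $q$.

*Case 2: there is no such vector.* Then there are $u_1,\dots,u_n\in T$ such that the matrix obtained by stacking the $J(c,u_j)$ is injective. Shrink $C$ around $c$, and choose small boxes $B_j\subseteq B$ containing $u_j$. For $c'\in C$ and $u_j'\in B_j$, we have
$$\Phi(c',u_j')-\Phi(c,u_j')=\Big(\int_0^1J(c+s(c'-c),u_j')\,ds\Big)(c'-c).$$
If the boxes are small enough, the stack of these averaged matrices is still injective. Thus the left-hand sides all vanish only if $c'=c$.

By (1), it follows that $c$ is the only $c'\in C$ such that the graph of $\Phi(c',\cdot)$ meets $S\cap(B_j\times B')$ for every $j$. The map $\Phi$ is computable on $C\times B$ by Lemma 2. By (C1), this condition on $c'$ is effectively closed, and so $c$ is computable. Hence $W$ is 0-definable, again contradicting the choice of $q$. ∎

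The last lemma is purely geometric and is the source of the number $N$. In the application, $A_x$ is the set of parameters that misclassify $x$.

**Lemma 5.** *Let $T\subseteq\mathbb R^r$, $r\ge1$, be thick. Let $A\subseteq\mathbb R^r\times\mathbb R^N$ be open and definable, and put $A_x=\{u:(u,x)\in A\}$. Given open sets $O_1,\dots,O_N$ that meet $T$, there are open sets $O_j'\subseteq O_j$ that meet $T$ such that, for every $x\in\mathbb R^N$,*
$$A_x\cap O_j'\ne\emptyset\ \text{ for all }j\quad\Longrightarrow\quad A_x\cap T\ne\emptyset.$$

*Proof.* Call $x$ *clean* if $A_x\cap T=\emptyset$. Put $H_x=\overline{A_x}\setminus A_x$, so that $\dim H_x\le r-1$. For $0\le n\le N$, define
$$Z_n=\{(u_1,\dots,u_n,x):u_1,\dots,u_n\in H_x\},$$
and let $X(u_1,\dots,u_n)\subseteq\mathbb R^N$ be its fiber over $(u_1,\dots,u_n)$. By (G2),
$$\dim Z_n\le N+n(r-1)=nr+(N-n).\tag{2}$$

*Step 1.* Decompose $Z_N$ into cells. By (2), each of its cells over an open base cell of $\mathbb R^{Nr}$ is the graph of a continuous map. By Lemma 3, some point of $\prod_j(T\cap O_j)$ lies in an open base cell. After shrinking the $O_j$, we may therefore assume that
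$$X(\boldsymbol u)=\{\xi_1(\boldsymbol u),\dots,\xi_K(\boldsymbol u)\}\quad\text{for all }\boldsymbol u\in O_1\times\dots\times O_N,\tag{3}$$
where $K\ge0$ and the maps $\xi_k$ are continuous.

*Step 2.* We find $\boldsymbol u\in\prod_j(T\cap O_j)$ such that $X(\boldsymbol u)$ contains no clean point.

By (2) and Lemma 3, we can choose $u_j\in T\cap O_j$ for $j<N$ such that $X'=X(u_1,\dots,u_{N-1})$ has dimension at most one. For $N=1$, there is nothing to choose and $X'=\mathbb R$. We claim that
$$\{u\in T:u\in H_x\text{ for some clean }x\in X'\}\tag{4}$$
is meager in $T$.

The set $X'$ is a finite union of images of continuous definable curves $\gamma:I\to\mathbb R^N$, where $I$ is an open interval and constant curves are allowed. It suffices to treat one curve. Decompose $\mathbb R^r\times\mathbb R$ into cells compatibly with the open set
$$A'=\{(u,s):s\in I,\ u\in A_{\gamma(s)}\}.$$
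The non-open base cells are nowhere dense in $T$. Let $G$ be an open base cell, with functions $\eta_1<\dots<\eta_l$ as in (G1), and put $\eta_0=-\infty$, $\eta_{l+1}=+\infty$.

Suppose that $u\in T\cap G\cap H_{\gamma(s)}$ and that $\gamma(s)$ is clean. Then $(u,s)\in\overline{A'}\setminus A'$. This point cannot lie in a band, so $s=\eta_i(u)$ for some $i$. Since $A'$ is open, it contains one of the two bands adjacent to the graph of $\eta_i$.

Suppose it contains the upper band. For $t\in T$ near $u$, we have $s<\eta_{i+1}(t)$ by continuity, and $(t,s)\notin A'$ because $\gamma(s)$ is clean. Hence $\eta_i(t)\ge s$. So $s$ is a local minimum value of $\eta_i|_{T\cap G}$. For the lower band, the same argument makes $s$ a local maximum value.

A real function on a space with a countable base has only countably many local extreme values, since each is its minimum or maximum on a member of the base. Thus only countably many $s$ occur. For each of them, $H_{\gamma(s)}$ is nowhere dense in $T$. This proves the claim.

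By Baire's theorem, we can choose $u_N\in T\cap O_N$ outside the set (4). The tuple $\boldsymbol u=(u_1,\dots,u_N)$ has the required property.

*Step 3.* For each $k$, choose $t_k\in T\cap A_{\xi_k(\boldsymbol u)}$. Since $A$ is open and the $\xi_k$ are continuous, there are open balls $O_j'\subseteq O_j$ around $u_j$ such that
$$t_k\in A_{\xi_k(\boldsymbol v)}\quad\text{for all }k\text{ and all }\boldsymbol v\in O_1'\times\dots\times O_N'.$$

Suppose that $x$ is clean and that $A_x$ meets every $O_j'$. The ball $O_j'$ is connected and contains $u_j\notin A_x$, so it contains a point $v_j\in H_x$. By (3), $x=\xi_k(\boldsymbol v)$ for some $k$. Then $t_k\in A_x$, a contradiction. ∎

*Proof of Theorem 1.* Let $L_{\theta^*}$ have zero error, and choose a box $P\subseteq\Theta$ containing $\theta^*$. The three sets
$$M_\ell=\{(\theta,x)\in P\times\operatorname{int}\mathcal D:L_\theta(x)=\ell\},\qquad\ell\in\{0,1,\bot\},$$
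are 0-definable. Take a compatible 0-definable cell decomposition, and let $\Gamma\subseteq P$ be the base cell containing $\theta^*$. If $\Gamma$ is a point, then $\theta^*$ is computable by Lemma 2, and we use it $m$ times. Otherwise, there is a 0-definable homeomorphism $\psi:V\to\Gamma$ with $V\subseteq\mathbb R^d$ open.

Consider the cells over $\Gamma$ that have open fibers in $\mathbb R^N$ and lie in some $M_\ell$ with $\ell\ne i$. Let $W_i\subseteq V\times\mathbb R^N$ be the preimage of their union under $\psi\times\mathrm{id}$. These cells are iterated bands over $\Gamma$, so $W_i$ is open. It is also 0-definable. Cell fibers that are not open are null. Hence, for every $v\in V$:

- $(v,x)\in W_i$ implies $L_{\psi(v)}(x)\ne i$;
- the converse holds for almost every $x\in\mathcal D$.

Since $W_i$ and $U_i$ are open, $L_{\psi(v)}$ has zero error exactly if
$$W_i\cap(\{v\}\times U_i)=\emptyset\quad\text{for }i=0,1.\tag{5}$$

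Choose a box $Q\subseteq V$ containing $\psi^{-1}(\theta^*)$, and let $S$ be the set of $v\in Q$ that satisfy (5). The compact sets $(Q\times\mathcal D)\setminus W_i$ are computable by Lemma 2. A violation of (5) can therefore be detected by searching over rational $x$. Thus $S$ is nonempty, compact and effectively closed.

If $S$ has a computable point $v$, then $\psi(v)$ is computable by Lemma 2, and we use it $m$ times. Otherwise, take $B,\varphi,T$ from Lemma 4. After shrinking $B$ around a point of $T$ and restricting $T$ accordingly, we have $\varphi(B)\subseteq V$. The sets
$$A^i=\{(u,x)\in\operatorname{int}B\times\mathbb R^N:(\varphi(u),x)\in W_i\}$$
are open and definable. By (5), $A^i_x\cap T=\emptyset$ for all $x\in U_i$.

Start with $O_1=\dots=O_m=\operatorname{int}B$. Apply Lemma 5 successively for each $i\in\{0,1\}$ and each $N$-element subset of $\{1,\dots,m\}$. Its conclusion is preserved when the sets shrink further. In the end, all $O_j$ are nonempty and open, and for every $x\in U_i$, the set $A^i_x$ meets at most $N-1$ of them.

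Choose rational points $u_j\in O_j$ and put $\theta_j=\psi(\varphi(u_j))$. These parameters are 0-definable, hence computable. For almost every $x\in U_i$, an error $L_{\theta_j}(x)\ne i$ implies $u_j\in A^i_x$. This happens for at most $N-1$ indices. ∎

For networks, the resulting committee is a finite program. It evaluates the $2N-1$ scores with increasing precision until $N$ of them are certified to have the same nonzero sign. With probability one, it halts and returns the correct label.

## VI. The Committee Size 2N − 1 is Optimal

For $N=1$, Theorem 1 yields a single classifier. We now show that its bound cannot be lowered in any other dimension, even if the rule is tailored to the data.

**Theorem 2.** *For every $N\ge2$, there are a tame architecture, consisting of ReLU networks with one shared parameter, and smooth computable densities with disjoint supports such that:*

1. *some member of the architecture has zero error;*
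2. *no computable committee of size at most $2N-2$ has zero error.*

*Proof.* Write $x=(x_1,\dots,x_{N-1},z)$. For $\theta\in\Theta=[0,1/2]$, put $d_\theta(x)=\min_{j<N}|x_j-\theta|$ and
$$g(\theta,x)=\min\{z^+,\,d_\theta(x)-(z-\tfrac12)^+\}-\min\{(-z)^+,\,d_\theta(x)-(-z-\tfrac12)^+\}.$$
This is a ReLU network. Whenever $\rho:=|z|-\frac12>0$, it satisfies
$$\operatorname{sgn}g(\theta,x)=\operatorname{sgn}z\cdot\operatorname{sgn}(d_\theta(x)-\rho).\tag{6}$$

Let $U$ consist of the $x\in\operatorname{int}\mathcal D$ with $0<\rho<\operatorname{dist}(x_j,S_*)$ for all $j<N$. Put $U_1=U\cap\{z>0\}$ and $U_0=U\cap\{z<0\}$. These sets are nonempty and effectively open, and their closures are disjoint. Lemma 1 supplies the densities. By (6), every $\theta\in S_*$ has zero error.

Now let $\theta_1,\dots,\theta_m\in\Theta$ be computable, with $m\le2N-2$. Since the rule is arbitrary, we may assume that they are distinct. None of them lies in $S_*$. Choose $\varepsilon\in(0,1/2)$ smaller than their mutual distances and their distances to $S_*$. Partition the indices into sets $I$ and $J$, each of size at most $N-1$.

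Let $a_I\in\mathbb R^{N-1}$ list the $\theta_k$ with $k\in I$, padded with entries $-1/2$. Define $a_J$ likewise. Then
$$(a_I,\tfrac12+\varepsilon)\in U_1,\qquad(a_J,-\tfrac12-\varepsilon)\in U_0.$$
By (6), at both points the members in $I$ have negative scores and those in $J$ have positive scores. These signs persist in neighborhoods of the two points. The committee therefore returns the same output on a nonempty open subset of $U_1$ and on one of $U_0$. ∎

The hypothesis of tameness in Theorem 1 cannot be replaced by smoothness. By Lemma 1, there is a smooth computable function $\beta\ge0$ whose zero set in $[0,1/2]$ is $S_*$. For $N=1$, take
$$g(\theta,x)=x-\beta(\theta),\qquad U_0=(-1,0),\qquad U_1=(0,1).$$
Every $\theta\in S_*$ has zero error. Any finitely many computable members, however, all return $0$ on $U_0$ and on a common subinterval of $U_1$. So no computable committee of any size has zero error.

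## VII. Uncomputability of Narrow Zero-Error Networks

The architecture in Theorem 2 is built for the purpose. This section shows that committees must grow linearly with $N$ even for fully connected networks with two hidden neurons and free weights. The reason is that data may admit a linear reduction to two dimensions, but no computable linear reduction at all.

**Theorem 3.** *For every $N\ge3$, there are smooth computable densities whose supports have distance at least $1/4$ such that:*

1. *a ReLU network with one hidden layer of two neurons has zero error;*
2. *no classifier $x\mapsto F(Mx)$ has zero error, where $M$ is a matrix of rank less than $N$ with computable entries and $F$ is arbitrary.*

*Proof.* Write $x=(y_0,\dots,y_{N-2},z)$ and $p_y(t)=\sum_jy_jt^j$. Put
$$U_1=\{x:\|x\|_2<\tfrac14,\ |p_y(s)|<z\text{ for all }s\in S_*\},$$
$$U_0=\{x:\tfrac12<\|x\|_2<1,\ |p_y(s)|>z\text{ for all }s\in S_*\}.$$
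These sets are nonempty, are effectively open by (C1), and have distance at least $1/4$. Apply Lemma 1.

For $s\in S_*$, the score $z-|p_y(s)|$ is positive on $U_1$ and negative on $U_0$. The expression $p_y(s)$ is linear in $x$ and bounded by $2$ in absolute value on $\mathcal D$. Hence, on $\mathcal D$,
$$z-|p_y(s)|=(z+p_y(s)+3)^+-2\,p_y(s)^+-3.$$
This proves the first assertion.

Let $M$ be as in the second assertion. By (C3), its kernel contains a computable vector $v=(y,z)$ with $\|v\|_2=3/4$ and $z\le0$. If $z<0$, then $v\in U_0$. If $z=0$, then $p_y$ is a nonzero polynomial with computable coefficients. It has no root in $S_*$, so again $v\in U_0$.

For small $\varepsilon>0$, the point $e=(0,\dots,0,\varepsilon)$ satisfies $e\in U_1$ and $e+v\in U_0$. Thus some open ball $G$ satisfies $G\subseteq U_1$ and $G+v\subseteq U_0$. Since $F(Mx)=F(M(x+v))$, the classifier cannot be correct almost everywhere on both balls. ∎

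For these data, every fully connected zero-error network with computable first-layer weights has at least $N$ neurons in that layer. This holds for any depth and any activation function, even if the later layers are uncomputable. In particular, the smallest computable zero-error committee of two-neuron networks has size between $N/2$ and $2N-1$.

## VIII. Uncomputability of Shallow Zero-Error Networks of Any Width

One might hope to replace the committee by a single wider network. The last main result shows that width alone is not enough.

**Theorem 4.** *For $N=3$, there are smooth computable densities such that:*

1. *a ReLU network with one hidden layer of five neurons has zero error;*
2. *no ReLU network with one hidden layer and computable weights has zero error, whatever its width.*

*Proof.* Write $x=(u,z,y)$, and define
$$G(t,z)=|t+2z|-2|t+z|+2|t-z|-|t-2z|.$$
This function vanishes for $|t|\ge2|z|$ and is $6$-Lipschitz in $t$. For $z>0$, it satisfies $G(z,z)=-2z$ and $G(-z,z)=2z$. For $s\in S_*$, put
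$$g_s(u,z,y)=y+G(u-s,z).$$
When we substitute $|a|=2a^+-a$ in $G$, the linear terms cancel. Also $y=(y+1)^+-1$ on $\mathcal D$. So $g_s$ is a network with five hidden neurons.

Let $U_1$ and $U_0$ be the subsets of $\operatorname{int}\mathcal D$ on which all $g_s$, $s\in S_*$, are positive and negative, respectively. They are effectively open by (C1). Define the open set
$$R=\{(u,z)\in(-1,1)^2:\operatorname{dist}(u,S_*)>2|z|\}$$
and the points $a_0=(\frac14,\frac14)$, $a_1=(-\frac14,\frac14)$. The properties of $G$, together with $S_*\subseteq[0,1/20]$, give
$$R\times(0,1)\subseteq U_1,\qquad R\times(-1,0)\subseteq U_0,\qquad(a_i,0)\in U_i.\tag{7}$$
Lemma 1 supplies the densities, and the first assertion follows.

Put $K=(-\frac13,\frac13)^2$. We claim that *every line with computable coefficients that meets $K$ also meets $R$.* If the line contains a point $(u,0)$ with $|u|<1$, then it contains such a point with $u$ computable, and that point lies in $R$. Otherwise, the line is the graph of an affine function $z=\lambda(u)$ of constant sign on $(-1,1)$. Then $|\lambda|$ is monotone there, so $|\lambda(u)|<1/3$ for at least one of $u=\pm0.9$. Since $\operatorname{dist}(\pm0.9,S_*)\ge0.85$, the corresponding point lies in $R$. This proves the claim.

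Suppose now that $h$ is the score of a zero-error network with one hidden layer and computable weights. It has the form
$$h=\ell_0+\sum_{k\ge1}c_k|\ell_k|,$$
with finitely many affine functions $\ell_k$ that have computable coefficients. By continuity, $h\ge0$ on $U_1$ and $h\le0$ on $U_0$. By (7), the restriction $h_0(u,z)=h(u,z,0)$ vanishes on $R$.

In the expression for $h_0$, absorb constant terms, merge terms with the same zero line, and discard terms with coefficient zero. Then $h_0$ fails to be differentiable at all but finitely many points of each remaining line. None of these lines can meet $R$, so by the claim none meets $K$. Thus $h_0$ is affine on $K$. It vanishes on the nonempty open set $K\cap R$, and hence on all of $K$.

Finally, collect the terms of $h$ in which $\ell_k$, $k\ge1$, is a multiple of $y$, and write $h=c|y|+\tilde h$. For $a\in K$ outside finitely many lines, $\tilde h$ is affine near $(a,0)$. For all $(a',y)$ near $(a,0)$, we then have
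$$h(a',y)+h(a',-y)=2c|y|+2h_0(a')=2c|y|.$$
Choose $a$ close to $a_1$. Since $h>0$ almost everywhere on $U_1$, we obtain $c>0$. Choosing $a$ close to $a_0$ gives $c<0$, a contradiction. ∎

The supports in this example touch. This is unavoidable, since disjoint compact supports are separated by some shallow network with rational weights, by universal approximation [15]. In contrast to width, depth always restores computability.

**Corollary 1.** *For computable densities on $[-1,1]^N$, if a ReLU network with $H$ hidden layers has zero error, then so does one with $H+2$ hidden layers and computable weights.*

*Proof.* Let $\boldsymbol g=(g_1,\dots,g_{2N-1})$ be the scores provided by Theorem 1. Define
$$P(\boldsymbol g)=\sum_{|I|=N}\ \sum_{i\in I}\Big(g_i-\sum_{j\in I}(g_i-g_j)^+\Big)^+.$$
The expression in the outer parentheses is at most $\min_{j\in I}g_j$, with equality when $g_i$ attains that minimum. Thus $P(\boldsymbol g)$ is positive if at least $N$ scores are positive, and zero otherwise. The score $P(\boldsymbol g)-P(-\boldsymbol g)$ implements the majority vote with two additional hidden layers. ∎

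## IX. Conclusion and Additional Remarks

The strong form of uncomputability that [1] established for the distance between supports also affects classifiers. A standard network may classify computable data without error, although no choice of computable weights lets it do so. For tame architectures, a bounded amount of redundancy always removes this obstruction. The worst-case committee size is exactly $2N-1$, where $N$ is the dimension of the data.

The proof of Theorem 1 uses only that $U_0$ and $U_1$ are effectively open. It therefore applies to their open $\rho$-neighborhoods in $\operatorname{int}\mathcal D$, for rational $\rho>0$. So if one member is correct almost everywhere within distance $\rho$ of the data, a computable committee achieves the same radius. It also applies to the sets $\{f_0>f_1\}$ and $\{f_1>f_0\}$ for overlapping computable densities. So if a $\{0,1\}$-valued tame architecture contains a Bayes-optimal classifier for equal priors, then some computable majority vote of size $2N-1$ is Bayes-optimal.

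Theorem 1 does not provide an algorithm that finds the committee from the densities, and it is consistent with the barriers to training in [1]–[4]. It shows that, once voting is allowed, there is always a finite program to be found. We have not determined the exact committee size for particular fully connected architectures, nor whether one additional hidden layer suffices in Corollary 1.

## References

[1] H. Boche, Y. N. Böck, S. Speidel, and F. H. P. Fitzek, "Turing meets machine learning: Uncomputability of zero-error classifiers," in *62nd IEEE Conference on Decision and Control (CDC)*, 2023.

[2] H. Boche, V. Fojtik, A. Fono, and G. Kutyniok, "Computability of classification and deep learning: From theoretical limits to practical feasibility through quantization," arXiv:2408.06212, 2024.

[3] Y. Lee, H. Boche, and G. Kutyniok, "Computability of optimizers," arXiv:2301.06148, 2023.

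[4] M. J. Colbrook, V. Antun, and A. C. Hansen, "The difficulty of computing stable and accurate neural networks: On the barriers of deep learning and Smale's 18th problem," *Proceedings of the National Academy of Sciences*, vol. 119, no. 12, 2022.

[5] E. Specker, "Der Satz vom Maximum in der rekursiven Analysis," in *Constructivity in Mathematics*. North-Holland, 1959, pp. 254–265.

[6] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bulletin of the American Mathematical Society*, vol. 71, pp. 619–622, 1965.

[7] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM Journal on Mathematical Analysis*, vol. 53, no. 5, pp. 5465–5506, 2021.

[8] S. Moran and A. Yehudayoff, "Sample compression schemes for VC classes," *Journal of the ACM*, vol. 63, no. 3, 2016.

[9] M. Bays, I. Kaplan, and P. Simon, "Density of compressible types and some consequences," arXiv:2107.05197, 2021.

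[10] D. J. Miller, "Characterizing decidability in a quasianalytic setting," arXiv:1008.2789, 2010.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[12] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel Journal of Mathematics*, vol. 85, pp. 19–56, 1994.

[13] K. Weihrauch, *Computable Analysis: An Introduction*. Springer, 2000.

[14] H. G. Rice, "Recursive real numbers," *Proceedings of the American Mathematical Society*, vol. 5, pp. 784–791, 1954.

[15] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, no. 6, pp. 861–867, 1993.
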